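\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,dsfont}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tE}{\operatorname{\widetilde{\mathbb{E}}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indi}{\mathds{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\lk}{\leftrightarrow}
\newcommand{\nlk}{\nleftrightarrow}
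\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{\bf\Large The null law of the likelihood ratio above the reconstruction threshold\\ in the spiked Wigner model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing for a rank-one spike from the off-diagonal entries of a Gaussian Wigner matrix, when the coordinates of the spike are i.i.d.\ from a symmetric prior with bounded support. Below the reconstruction threshold, the log-likelihood ratio is known to be asymptotically normal. Above it, we prove that the centered log-likelihood ratio is tight under the null if and only if $\lambda\chi^2<1$, where $\lambda$ is the signal-to-noise ratio and $\chi$ is a susceptibility read off the Parisi formula. In that case it converges to the independent sum of a Gaussian variable and the logarithm of a positive stable variable, with explicit parameters. If the reconstruction threshold lies below the spectral one, the condition holds on the whole interval between them and beyond it. For sufficiently sparse Rademacher priors it holds at every $\lambda$ above the reconstruction threshold. Nothing is assumed about the number of levels of replica symmetry breaking, and the model is not perturbed. The same proof gives a log-stable limit for the free energy of the Ising pure $p$-spin glass, for every even $p\ge4$ and every positive temperature below the critical one.
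\end{abstract}

\section{Introduction}

The spiked Wigner model is a basic testing ground for high-dimensional detection. One observes
\begin{equation}\label{model}
Y_{ij}=\sqrt{\frac{\lambda}{N}}\,x_i^*x_j^*+W_{ij},\qquad 1\le i<j\le N,
\end{equation}
where the $W_{ij}$ are independent standard Gaussians and the $x_i^*$ are i.i.d.\ from a prior $P$. The task is to tell a given $\lambda>0$ from $\lambda=0$. Throughout this paper \emph{$P$ is symmetric, has unit variance and has bounded support}. The optimal tests are based on the likelihood ratio (LR) $L$, and their level is determined by the law of $L$ under the null.

This law is well understood for weak signals. After work on spherical priors \citep{JO} and second-moment bounds for product priors \citep{PWBM,BMVVX}, \citet{EKJ} proved that $\log L$ is asymptotically normal for all $\lambda$ below the reconstruction threshold $\lambda_c$, and that the two hypotheses are asymptotically singular above it. See \citet{CHL} for universality results. For sparse priors, $\lambda_c$ is strictly smaller than the spectral threshold $\lambda=1$. Between the two, the LR test succeeds while efficient tests are believed to fail.

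Above $\lambda_c$, the null can no longer be studied through the planted model, and the Nishimori identities are lost. Under the null, $L$ is then the partition function of a spin glass in its low-temperature phase. \citet{EKJ} suggested that the bound $\sqrt N$ given by concentration of measure is likely to be the true order of fluctuation of $\log L$ there.

We show that under the null the fluctuations can stay of order one. We give a necessary and sufficient condition for this, and we find the limit law whenever the condition holds. It has two independent parts. One is Gaussian and is a linear statistic of the spectrum of $Y$. The other is the logarithm of a stable variable, and is invisible to polynomials of degree $o(N)$. When $\lambda_c<1$, this description remains valid across the spectral threshold.

Section~\ref{s:setup} introduces the Parisi formula and Section~\ref{s:results} states the results. Section~\ref{s:tools} collects our tools. Section~\ref{s:proof} deduces the theorems from three propositions, which are proved in Sections~\ref{s:spectral}, \ref{s:chaos} and~\ref{s:clusters}.

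\section{The LR, the Parisi formula and the susceptibility}\label{s:setup}

\subsection{The LR}
We treat tensors of any even order $p$ at the same time. For a $p$-element subset $I$ of $\{1,\dots,N\}$, let
\[v_I(x)=\sqrt{\lambda (p-1)!\,N^{1-p}}\ \prod_{i\in I}x_i .\]
Let $\P_\lambda$ be the law of $Y=v(x^*)+W$, where $W=(W_I)$ is standard Gaussian. Model~\eqref{model} is the case $p=2$. The LR is
\[L(Y)=\frac{\rmd\P_\lambda}{\rmd\P_0}(Y)=\int e^{H(x)}\,\rmd P^{\otimes N}(x),\qquad H(x)=Y\cdot v(x)-\tfrac12|v(x)|^2 .\]
With $R(x,y)=\frac1N\sum_ix_iy_i$, we have, uniformly over vectors with bounded coordinates,
\begin{equation}\label{cov}
v(x)\cdot v(y)=N\xi(R(x,y))+O(1),\qquad \xi(r)=\lambda r^p/p .
\end{equation}
The limit of $\frac1N\E_{\P_\lambda}\log L$ exists \citep{LM,LMLKZ}. The reconstruction threshold $\lambda_c$ is the supremum of the $\lambda$ at which it vanishes.

\subsection{The Parisi formula}
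Let $\mu$ be a probability measure on an interval $[0,\bar q]$, with distribution function $\zeta$, and let $h\in\R$. Let $\Phi(q,y)$ solve
\[\partial_q\Phi+\frac{\xi''(q)}2\big(\partial_y^2\Phi+\zeta(q)(\partial_y\Phi)^2\big)=0,\qquad
\Phi(\bar q,y)=\log\int e^{yx-\frac12\xi'(\bar q)x^2+hx^2}\rmd P(x).\]
If $\zeta\equiv a$ on $[q,q')$, this means $\Phi(q,y)=\frac1a\log\E\exp\big(a\Phi(q',y+\sqrt{\xi'(q')-\xi'(q)}\,Z)\big)$ with $Z\sim\mathcal N(0,1)$. For $a=0$ such expressions are read as plain expectations. The solution is nondecreasing in $\zeta$ and Lipschitz in $\zeta$ for the $L^1$ norm \citep{Guerra}, which defines it for all $\mu$. Put $\vartheta(q)=q\xi'(q)-\xi(q)$ and
\[\cP(\mu,h)=\Phi(0,0)+\frac12\int\vartheta\,\rmd\mu,\qquad \cP^*(h)=\inf_\mu\cP(\mu,h).\]
We use the following form of the Parisi formula \citep[(1.3), Proposition 2.3 and Theorem 1.1]{HBC}. For every $h$,
\begin{equation}\label{parisi}
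\frac1N\E_{\P_0}\log\int e^{H(x)+h|x|^2}\rmd P^{\otimes N}(x)\longrightarrow\cP^*(h).
\end{equation}
The function $\cP^*$ is differentiable. With $u:=(\cP^*)'(0)$, the infimum defining $\cP^*(0)$ may be restricted to measures on $[0,u]$. The $O(1)$ term in \eqref{cov} does not affect these statements.

\subsection{The susceptibility}
From now on $\mu$ is any minimizer of $\cP(\cdot,0)$ supported in $[0,u]$. The functions $\zeta$ and $\Phi$ refer to it, with $h=0$. Define
\[m=\mu(\{0\}),\qquad D(q)=\int_q^u\zeta(r)\,\rmd r,\qquad \chi=D(0)=u-\int q\,\rmd\mu(q).\]
We call $\chi$ the \emph{susceptibility}.

\begin{lemma}\label{l:basic}
We have $u\le1$. If $\lambda>\lambda_c$, then $\cP^*(0)<0$, $m<1$ and $\chi<1$.
\end{lemma}
\begin{proof}
Draw $Y$ from $\P_0$ and then $x$ from $e^{H}\rmd P^{\otimes N}/L$. The density of $x$ with respect to the prior is $\E[1/L(W+v(x))]$. It is even in $x_1$. It is log-concave in $x_1$ by Pr\'ekopa's theorem, because $1/L$ is log-concave and $v$ is affine in $x_1$. So it is nonincreasing in $|x_1|$, which gives $\E x_1^2\le1$. By \eqref{parisi} and convexity, $\E x_1^2\to u$.

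Let $\lambda>\lambda_c$. Gaussian concentration in $W$ and bounded differences in $x^*$ give $\P_\lambda(\log L\le cN)\le e^{-cN}$ for some $c>0$ and large $N$. By Jensen's inequality $\cP^*(0)\le0$. If it were zero, then $\P_0(|\log L|\le cN/2)\to1$, and this event would have $\P_\lambda$-probability at least $e^{-cN/2}/2$. This is a contradiction. Since $\cP(\delta_0,0)=0$, we conclude that $\mu\ne\delta_0$.
\end{proof}

\section{Fluctuations above the reconstruction threshold}\label{s:results}

For $0<m<1$, let $S_m$ be the positive stable variable with $\E e^{-\theta S_m}=e^{-\theta^m}$. We write $\rightsquigarrow$ for convergence in law.

\begin{theorem}\label{t:main}
Consider model \eqref{model} with a symmetric prior of unit variance and bounded support. Let $\lambda>\lambda_c$ and $Y\sim\P_0$.
\begin{enumerate}
\item[(i)] If $\lambda\chi^2<1$, then $0<m<1$, the variance of $\log L$ is bounded in $N$, and
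\[\log L-\E\log L\ \rightsquigarrow\ \sigma Z+\log S_m-\E\log S_m ,\]
where $Z\sim\mathcal N(0,1)$ is independent of $S_m$ and
\begin{equation}\label{sigma}
\sigma^2=\frac\lambda2\int_0^u\!\!\int_0^u\Big(\frac1{(1-\lambda D(q)D(q'))^2}-1\Big)\rmd q\,\rmd q' .
\end{equation}
\item[(ii)] If $\lambda\chi^2\ge1$, then $\sup_{a\in\R}\P_0(|\log L-a|\le A)\to0$ for every $A<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The values $u=1$ and $\mu=\delta_0$ correspond to $\lambda<\lambda_c$. For them $S_1=1$, and \eqref{sigma} becomes $\frac12(-\log(1-\lambda)-\lambda)$, the variance found by \citet{EKJ}.
\end{remark}

Case (i) can be verified without solving the variational problem. The following is proved in Appendix~\ref{a:range}.

\begin{proposition}\label{p:range}
Let $p=2$.
\begin{enumerate}
\item[(i)] If $\lambda_c<1$, there is $\lambda_1>1$ such that $\lambda\chi^2<1$ for all $\lambda\in(\lambda_c,\lambda_1)$.
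\item[(ii)] If $P=\frac\rho2\delta_{-1/\sqrt\rho}+(1-\rho)\delta_0+\frac\rho2\delta_{1/\sqrt\rho}$ and $\rho$ is small enough, then $\lambda\chi^2<1$ for all $\lambda>\lambda_c$.
\end{enumerate}
\end{proposition}

For tensors no condition is needed, and the Gaussian part is absent.

\begin{theorem}\label{t:tensor}
Let $p\ge4$ be even, let the prior be as in Theorem~\ref{t:main}, and let $\lambda>\lambda_c$ and $Y\sim\P_0$. Then $0<m<1$, the variance of $\log L$ is bounded in $N$, and
\[\log L-\E\log L\ \rightsquigarrow\ \log S_m-\E\log S_m .\]
\end{theorem}

For the Rademacher prior, $L$ is a deterministic multiple of the partition function of the Ising pure $p$-spin glass, and $\lambda>\lambda_c$ is its entire low-temperature phase \citep{WKC19}. Theorem~\ref{t:tensor} therefore includes the Gardner phase, where replica symmetry is broken at infinitely many levels \citep{Zhou}.

Stable limits of this kind are known for the random energy model \citep{BKL}. For the spherical pure $p$-spin model at very low temperature, \citet{Subag} obtained order-one fluctuations by analyzing critical points. The spherical two-spin model has Tracy--Widom fluctuations at low temperature \citep{BL}. These proofs rely on independence or on rotational invariance. For the Sherrington--Kirkpatrick model, the high-temperature Gaussian limit is due to \citet{ALR}, superconcentration at all temperatures to \citet{Chatterjee}, and a recent preprint gives a low-temperature limit law with variance of order $N^{1/3}$ \citep{OpenAI}. \citet{AL} describe the overlap structure of Ising mixed even $p$-spin models, including Poisson--Dirichlet cluster weights. We need such weights for general priors and jointly with the free energy, and we derive them directly.

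\subsection{What low-degree statistics see}
For $p=2$, let $M$ be the symmetric matrix with zero diagonal and entries $Y_{ij}/\sqrt N$. Define monic Chebyshev polynomials by $\sT_d(2\cos\theta)=2\cos d\theta$ and $\sU_d(2\cos\theta)=\sin((d+1)\theta)/\sin\theta$. For $d\ge2$ put
\[X_d=\tr\sT_d(M)-\E_{\P_0}\tr\sT_d(M),\qquad a_d=\frac{\lambda^{d/2}}2\int_0^uD(q)^{d-1}\rmd q .\]
Under the null, the $X_d$ converge jointly, with all moments, to independent $\mathcal N(0,2d)$ variables \citep{BY}. When $\lambda\chi^2<1$, expanding \eqref{sigma} gives $\sigma^2=\sum_{d\ge2}2d\,a_d^2$.

\begin{corollary}[of the proof]\label{c:degree}
In the setting of Theorem~\ref{t:main}(i), let $d_N\to\infty$ with $d_N=o(N)$. Let $\bar F$ be the projection of $\log L-\E\log L$ in $L^2(\P_0)$ onto polynomials of degree at most $d_N$. Then
\[\lim_{k\to\infty}\limsup_{N\to\infty}\E\Big(\bar F-\sum_{d=2}^ka_dX_d\Big)^2=0.\]
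The remainder $\log L-\E\log L-\bar F$ converges in law to $\log S_m-\E\log S_m$. It is asymptotically independent of every sequence of polynomials of degree $o(N)$ that is bounded in $L^2(\P_0)$.
\end{corollary}

\section{Replicas, Hermite expansions and cascades}\label{s:tools}

From here on $\lambda>\lambda_c$ and $Y=W$. The constants $K,c>0$ do not depend on $N$ or on the correlation parameter $t$ below.

\subsection{Replicas and overlaps}
Let $F=\log L(W)$ and $G_W=e^{H-F}P^{\otimes N}$. Brackets $\la\cdot\ra$ average over independent replicas $x^1,x^2,\dots$ drawn from $G_W$, and $R_{l,l'}=R(x^l,x^{l'})$. We have $\nabla F=\la v\ra$. If $f$ is a function of $n$ replicas, then
\begin{equation}\label{deriv}
\partial_I\la f\ra=\Big\la f\,{\sum_l}'v_I(x^l)\Big\ra,\qquad\text{where}\quad{\sum_l}'b_l:=b_1+\dots+b_n-n\,b_{n+1}.
\end{equation}
For $t\in[0,1]$, let $W^1,W^2$ be standard Gaussian arrays with entrywise correlation $t$. We write $\la\cdot\ra_t$ for the average over $x$ drawn from $G_{W^1}$ and $y$ drawn from $G_{W^2}$. We set $\nu_t=\E\la\cdot\ra_t$ and $R=R(x,y)$.

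For a fixed set $A$ of positive prior mass, $\log\la\indi_A\ra_t$ is a $K\sqrt N$-Lipschitz function of the Gaussian variables. Hence
\begin{equation}\label{conc}
\E\log\la\indi_A\ra_t\le-cN\quad\Longrightarrow\quad\nu_t(A)\le2e^{-c'N}.
\end{equation}
Together with \eqref{parisi} and the differentiability of $\cP^*$, this gives, for each $\eta>0$,
\begin{equation}\label{self}
\E\la\indi\{|R_{1,1}-u|>\eta\}\ra\le K(\eta)e^{-c(\eta)N}.
\end{equation}

\subsection{Hermite expansions}
Hermite polynomials $\mathrm{He}_\Gamma(W)$ are indexed by multisets $\Gamma$ of edges $I$. Let $f_d$ be the component of degree $d$ of a function $f$, let $\|f\|^2=\E f^2$, and let $\sL f=\sum_d d\,f_d$. Then $\E[g\,\sL f]=\E[\nabla g\cdot\nabla f]$. The form
\[(f,g)_t=\E f(W^1)g(W^2)=\sum_dt^d\,\E f_dg_d\]
is positive semidefinite, and we write $\|f\|_t^2=(f,f)_t$. For matrix-valued functions we sum over the entries. Suppose that $f$ has mean zero given the edges that avoid a set $J$ of vertices. Then every term of its expansion has an edge meeting $J$, so
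\begin{equation}\label{poinc}
\|f\|_t^2\le\sum_{I:\,I\cap J\ne\emptyset}\|\partial_If\|_t^2 .
\end{equation}
We also use \emph{gauge symmetry}: reversing the sign of $x_i$ and of all $W_I$ with $I\ni i$ preserves the model.

\subsection{Coupling to a Ruelle cascade}
Our substitute for the Nishimori property is a comparison with a system whose overlaps are known. Choose finitely supported measures $\mu_N\to\mu$ on $[0,u]$, with $\mu_N(\{0\})\ge m$ and an atom at $u$. Let $\zeta_N$ be their distribution functions. Let $(\mathfrak w_\gamma)$ be the Ruelle cascade with overlap law $\mu_N$. It is indexed by the leaves of a tree, with overlap $Q(\gamma,\gamma')$ and $Q(\gamma,\gamma)=u$.

We recall its invariance property \citep[see also][Chapters 2 and 4]{BS,Panchenko}. Attach independent marks to the nodes, identically distributed on each level. Multiply $\mathfrak w_\gamma$ by a positive integrable function of the marks on the path to $\gamma$, normalize, and sample leaves $\gamma^1,\gamma^2,\dots$. Then:
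\begin{enumerate}
\item[(C1)] The array $Q_{l,l'}=Q(\gamma^l,\gamma^{l'})$ has the same law as without reweighting. It is ultrametric and $Q_{1,2}$ has law $\mu_N$. The Ghirlanda--Guerra identities hold: for $f$ a function of the first $n$ rows and columns, $b\le n$ and $r<u$, we have $\E[f\sum_l'\indi\{Q_{l,b}>r\}]=\zeta_N(r)\E f$.
\item[(C2)] The array is independent of the marks on the path to $\gamma^1$, the root included. Given $Q_{1,2}$ and the marks on the common part of two paths, their remaining marks are i.i.d.
\end{enumerate}

Write $W=W(1)$ for a standard Brownian motion $W(\tau)$. Let $\mathsf z_i(\gamma)$, $i\le N$, be independent centered Gaussian fields with covariance $\xi'(Q(\gamma,\gamma'))$. Set
\[e_N=|\cP(\mu_N,0)-\E F/N|+N^{-1/2}\to0,\qquad\epsilon_N=e_N^{2/3},\qquad s_N=e_N^{1/3}.\]
An \emph{observable} is a function $O(x)\in[0,1]$ that may depend on $(W(\tau))_{\tau\le1-s_N}$ and on auxiliary independent randomness. Given $O$, consider the Gibbs measure on pairs $(x,\gamma)$ with reference measure $P^{\otimes N}\otimes\mathfrak w$ and exponent
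\begin{equation}\label{coupled}
W(\tau)\cdot v(x)-\frac\tau2|v(x)|^2+\sum_{i}\Big(\sqrt{1-\tau}\,\mathsf z_i(\gamma)x_i-\frac{1-\tau}2\xi'(u)x_i^2\Big)+\epsilon NO(x).
\end{equation}
For $\epsilon=0$ this is the interpolation of \citet{Guerra}. Let $\tE$ be the expectation over disorder and replicas when $\epsilon=\epsilon_N$ and $\tau$ is uniform on $[1-s_N,1]$. Let $G^\circ=G_{W^\circ}$, where $W^\circ=W(1-2s_N)/\sqrt{1-2s_N}$.

\begin{lemma}\label{l:transfer}
For any sequence of observables:
\begin{enumerate}
\item[(a)] $\tE|R_{1,2}-Q_{1,2}|\to0$.
\item[(b)] $\E\la O\ra\le(\epsilon_NN)^{-1}\E\log\la e^{\epsilon_NNO}\ra\le\tE O+o(1)$.
\item[(c)] If $A$ is a random set of pairs with $\E (G^\circ)^{\otimes2}(A)\le Ke^{-\sqrt{s_N}N}$, then $\tE\indi_A\to0$ and $\E\la\indi_A\ra\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi(\tau,\epsilon)$ be $N^{-1}$ times the expected log-partition function of \eqref{coupled}, plus $\frac{1-\tau}2\int\vartheta\,\rmd\mu_N$. If $\epsilon=0$ or $\tau\ge1-s_N$, Gaussian integration by parts and (C1) give
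\[\partial_\tau\varphi=-\tfrac12\E\la\xi(R_{1,2})-R_{1,2}\xi'(Q_{1,2})+\vartheta(Q_{1,2})\ra_{\tau,\epsilon}+O(1/N).\]
By strict convexity of $\xi$, the integrand is nonnegative and vanishes only if $R_{1,2}=Q_{1,2}$. Since $\varphi(0,0)=\cP(\mu_N,0)$ and $\varphi(1,0)=\E F/N$, we get $\varphi(\tau,0)=\varphi(1,0)+O(e_N)$ for all $\tau$. Therefore $\varphi(1-s_N,\epsilon_N)-\varphi(1,\epsilon_N)\le\epsilon_N+Ke_N=o(s_N)$, which proves (a). For $\tau\ge1-s_N$, convexity in $\epsilon$ gives
\[\varphi(1,\epsilon_N)-\varphi(1,0)\le\varphi(\tau,\epsilon_N)-\varphi(\tau,0)+Ke_N\le\epsilon_N\E\la O\ra_{\tau,\epsilon_N}+Ke_N .\]
Averaging over $\tau$ proves (b).

For (c), let $\tau\ge1-s_N$ and $\epsilon\le\epsilon_N$. The Gibbs measure is $G^\circ\otimes\mathfrak w$ tilted by $e^U$. Here $U$ is an independent centered Gaussian field of variance at most $Ks_NN$, plus a term bounded by $Ks_N(N+\sup_x|W^\circ\cdot v(x)|)$. By multilinearity this supremum is at most a maximum over $2^N$ points, so its mean is at most $KN$. Let $\mathsf{KL}$ be the relative entropy of the tilted measure, and $\la\cdot\ra_\circ$ the untilted average. From $\mathsf{KL}\le\la U\ra_{\tau,\epsilon}-\la U\ra_\circ$ and $2\la U\ra_{\tau,\epsilon}\le\mathsf{KL}+\log\la e^{2U}\ra_\circ$ we get
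\[\E\mathsf{KL}\le\E\log\la e^{2U}\ra_\circ-2\E\la U\ra_\circ\le Ks_NN .\]
Now use $\la\indi_A\ra_{\tau,\epsilon}\le(2\mathsf{KL}+\log2)/\log(1/(G^\circ)^{\otimes2}(A))$ and Markov's inequality.
\end{proof}

\section{Proof of the limit law}\label{s:proof}

\subsection{Three propositions}
The first proposition describes the components of bounded degree. It does not require any condition on $\chi$.

\begin{proposition}\label{p:low}
We have $F_1=0$. Fix $d\ge2$. If $p\ge4$, then $\|F_d\|\to0$. If $p=2$, then in $L^2$,
\[F_d-a_dX_d\to0,\qquad\sL X_d-d\,X_d\to0,\qquad\nabla F\cdot\nabla X_d\to2d^2a_d .\]
\end{proposition}

The other two hold under the hypothesis
\begin{equation}\label{hyp}
p\ge4,\qquad\text{or}\qquad p=2\ \text{ and }\ \lambda\chi^2<1.\tag{H}
\end{equation}

\begin{proposition}\label{p:chaos}
Assume \eqref{hyp}. There is $\delta>0$ such that for all $t\in[0,1]$ and $\eta\in(0,\delta)$,
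\begin{align}
\nu_t(\eta\le|R|\le\delta)&\le K(\eta)e^{-c(\eta)N},\label{gap}\\
\nu_t(|R|>\delta)&\le Ke^{-cN(1-t)},\label{chaos}\\
N\nu_t(R^2)&\le K+KNe^{-cN(1-t)}.\label{fine}
\end{align}
\end{proposition}

We say that $x$ and $y$ are \emph{linked}, and write $x\lk y$, if $|R(x,y)|>\delta$. A sequence of functions $g=g_N(W)$ is \emph{slow} if $\E|\nabla g|^2=o(N)$. Lipschitz functions of finitely many slow sequences are slow. So are $L^2$-bounded polynomials of degree $o(N)$.

Let $(w_j)$ have the Poisson--Dirichlet law $\mathrm{PD}(m,0)$. Given $(w_j)$, assign independent labels with these probabilities to the replicas, and link two replicas when their labels agree. Let $\E_{\mathrm{PD}}$ be the expectation in this model.

\begin{proposition}\label{p:pd}
Assume \eqref{hyp}. Then $m>0$. For every function $f$ of the links among finitely many replicas and every uniformly bounded slow $g$,
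\[\E[g\la f\ra]-\E[g]\,\E_{\mathrm{PD}}[f]\to0 .\]
\end{proposition}

\subsection{Reading the free energy off the weights}
The next lemma says that, up to a slow term, $F$ is a function of the \emph{normalized} Gibbs measure.

\begin{lemma}\label{l:div}
Assume \eqref{hyp}. There is $\Lambda=\Lambda_N(W)$ such that $F-\Lambda$ is slow, and $\E[g\,\phi(\Lambda)]-\E[g]\E\phi(\log S_m)\to0$ for all uniformly bounded slow $g$ and bounded Lipschitz $\phi$.
\end{lemma}
\begin{proof}
Let $\mathsf K_n$ be the number of connected components of the graph of links on $n$ replicas. Put $A_n=\la\mathsf K_n\ra\in[1,n]$ and $\Lambda^{(n)}=-\frac1m\log(A_n/n^m)$. Products of Gibbs averages are Gibbs averages. So by Proposition~\ref{p:pd}, any finite family of averages $\la f\ra$ converges in law to its Poisson--Dirichlet counterpart, independently of slow variables. By \eqref{deriv},
\[\nabla(F-\Lambda^{(n)})=\la\alpha(x)v(x)\ra,\qquad\alpha(x)=1+\frac n{mA_n}\big(\la\mathsf K_n\mid x^1=x\ra-A_n\big).\]
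For fixed $n$, \eqref{cov} and \eqref{gap} then give
\[\limsup_N\frac1N\E|\nabla(F-\Lambda^{(n)})|^2\le K\lim_N\E\la\alpha(x^1)^2\indi\{x^1\lk x^2\}\ra=K\E_{\mathrm{PD}}\sum_jw_j^2\alpha_j^2,\]
with $K$ independent of $n$. In the limiting model $A_n=\sum_j(1-(1-w_j)^n)$, and
\[w_j\alpha_j=w_j\Big(1-\frac{A_n'}{mA_n}\Big)+\frac{nw_j(1-w_j)^{n-1}}{mA_n},\qquad A_n'=\sum_jnw_j(1-w_j)^{n-1}\le A_n .\]
The $w_j$ are the jumps of a stable subordinator divided by their sum $S_m$. Almost surely $A_n/n^m\to S_m^{-m}$ and $A_n'/A_n\to m$ \citep{GHP,Pitman}. Hence
\[\sum_jw_j^2\alpha_j^2\le2\Big(1-\frac{A_n'}{mA_n}\Big)^2+\frac2{m^2A_n}\longrightarrow0\]
boundedly, and $\Lambda^{(n)}\to\log S_m$ in the limiting model. Take $\Lambda=\Lambda^{(n_N)}$, where $n_N\to\infty$ so slowly that $F-\Lambda$ is slow and $\lim_n\limsup_N\E[|\Lambda-\Lambda^{(n)}|\wedge1]=0$. This choice does not depend on $g$. The second property carries the asymptotic independence from $\Lambda^{(n)}$ over to $\Lambda$.
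\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(i), Theorem~\ref{t:tensor} and Corollary~\ref{c:degree}]
As in \citet{Chatterjee}, we start from the identity $\sum_d d\,t^{d-1}\|F_d\|^2=\nu_t(v(x)\cdot v(y))$. By \eqref{fine}, its right side is at most $K+KNe^{-cN(1-t)}$. Integrating over $[0,1]$ gives $\Var F\le K$. Integrating over $[1-2/d_1,\,1-1/(2d_2)]$ gives
\begin{equation}\label{middle}
\sum_{d_1\le d\le d_2}\|F_d\|^2\le K/d_1+Ke^{-cN/d_2}.
\end{equation}
Write $F-\E F=\bar F+\hat F$, where $\bar F=\sum_{1\le d\le d_N}F_d$. Then $\bar F$ is slow. By \eqref{middle} and Proposition~\ref{p:low}, it tends to zero if $p\ge4$. If $p=2$ it is approximated as stated in Corollary~\ref{c:degree}, so $\bar F\rightsquigarrow\mathcal N(0,\sigma^2)$.

Let $g$ be bounded and slow. Choose $d_2=o(N)$ with $d_2\ge d_N$ and $\E|\nabla g|^2=o(d_2)$. The part of $g$ above degree $d_2$ tends to zero in $L^2$. By \eqref{middle}, so does the part of $\hat F$ up to degree $d_2$. Therefore $\E[\hat Fg]\to0$.

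The variable $V=\hat F-\Lambda$ is tight and slow. By Lemma~\ref{l:div}, every subsequential limit of $(\Lambda,V)$ has the form $(\log S_m,V_\infty)$ with independent coordinates. Take $g=\phi(V)$ with $\phi$ bounded and Lipschitz. Since $\hat F$ is bounded in $L^2$, we obtain $\E[(\E\log S_m+V_\infty)\phi(V_\infty)]=0$. Thus $V_\infty=-\E\log S_m$, and $\hat F-\Lambda+\E\log S_m\to0$ in probability. By Lemma~\ref{l:div} again, $\hat F$ is asymptotically independent of every tight slow sequence, and in particular of $\bar F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Let $g=\sum_{d=2}^ka_dX_d/d$ and $\sigma_k^2=\sum_{d=2}^k2d\,a_d^2$. By Proposition~\ref{p:low}, $\nabla F\cdot\nabla g\to\sigma_k^2$ in $L^2$ and $\|\sL g\|\to\sigma_k$. So, uniformly in $a$,
\[\sigma_k^2\,\E\tanh'(F-a)=\E[\tanh(F-a)\,\sL g]+o(1)\le\sigma_k+o(1).\]
Since $D(q)\ge\chi-q$, we have $2d\,a_d^2\ge(\lambda\chi^2)^d/(2d)$. Hence $\sigma_k\to\infty$, and the claim follows.
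\end{proof}

\section{The spectral part}\label{s:spectral}

\subsection{The spectral measure of a replica}
In this subsection $p=2$. Define
\[\Pi_k(x,x')=\frac1Nx^\top\sU_k(M)x',\qquad\phi_k(q)=(k+1)\int_0^qD(r)^k\rmd r,\qquad\pi_k=\lambda^{k/2}\phi_k(u),\]
and write $\Pi_k^{a,b}=\Pi_k(x^a,x^b)$. We call a probability \emph{negligible} if it is smaller than every power of $1/N$.

\begin{lemma}\label{l:spec}
For every $k\ge0$ and $\eta>0$, $\E\la\indi\{|\Pi_k^{1,1}-\pi_k|>\eta\}\ra$ is negligible.
\end{lemma}

We first record an integration by parts rule. Allow the entries of $M$ to have variance $\theta/N$ with $\theta\to1$. For a smooth scalar function $\Xi(M)$, let $\dot\Xi$ be the symmetric zero-diagonal matrix of its partial derivatives. We have $\sU_{k+1}(z)=z\sU_k(z)-\sU_{k-1}(z)$, and the derivative of $\sU_k(M)$ in a direction $E$ is $\sum_{i+j=k-1}\sU_i(M)E\,\sU_j(M)$. Integrate by parts the first factor $M$ in $x^\top M\sU_k(M)x'$. Up to $O(1/N)$, the derivative of $\sU_k(M)$ contributes $\theta\sum_{i+j=k-1}\frac1N\tr\sU_i(M)\,\Pi_j(x,x')$, and the term $i=0$ cancels against $\Pi_{k-1}$. Hence
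\begin{equation}\label{ibp}
\E[\Xi\,\Pi_{k+1}(x,x')]=\frac\theta{N^2}\E[x^\top\dot\Xi\,\sU_k(M)x']+\E[\Xi\,\mathsf e],
\end{equation}
where $|\mathsf e|\le K(1+\|M\|)^k\big(|1-\theta|+\frac1N+\sum_{1\le i<k}|\frac1N\tr\sU_i(M)|\big)$. For any $\eta>0$, we have $\|M\|\le3$ and $|\mathsf e|\le\eta$ outside an event of negligible probability. All moments of $\|M\|$ are bounded. When $\Xi$ contains the Gibbs densities of the replicas, their derivatives produce the substitution
\begin{equation}\label{rule}
\Pi_{k+1}^{a,b}\ \longmapsto\ \sqrt\lambda\,{\sum_l}'R_{a,l}\,\Pi_k^{l,b},
\end{equation}
up to an error of the same size as $\mathsf e$.

\begin{proof}[Proof of Lemma~\ref{l:spec}]
We may build $M$ from $W(1-s_N)$ instead of $W$. This changes it by $o(1)$ in operator norm, outside an event of negligible probability. Let $T(x)=\Pi_k(x,x)-\pi_k$, take $O=\tanh^2T$ in \eqref{coupled}, and let $\psi=\tanh T(x^1)$. We claim that for all $j,n$, all $a,b\le n$ and all bounded functions $f$ of $(Q_{l,l'})_{l,l'\le n}$,
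\begin{equation}\label{induct}
\tE\big[\psi f\,\big(\Pi_j^{a,b}-\lambda^{j/2}\phi_j(Q_{a,b})\big)\big]\to0 .
\end{equation}
For $j=0$ this follows from Lemma~\ref{l:transfer}(a),(c) and \eqref{self}. Assume it for $j$, and apply \eqref{ibp}. The operator norm of $\dot T$ is at most $K(1+\|M\|)^k$. So the derivatives of $\psi$ and of $\epsilon_NNO$ contribute $O(1/N)$ and $O(\epsilon_N)$. By \eqref{rule} and the induction hypothesis,
\[\tE[\psi f\,\Pi_{j+1}^{a,b}]=\lambda^{(j+1)/2}\tE\Big[\psi f\,{\sum_l}'Q_{a,l}\,\phi_j(Q_{l,b})\Big]+o(1).\]
By (C2), $\psi$ is independent of the array $Q$. Write
\[Q_{a,l}\,\phi_j(Q_{l,b})=\int_0^u\!\!\int_0^u\phi_j'(r')\,\indi\{Q_{a,l}>r\}\indi\{Q_{l,b}>r'\}\,\rmd r\,\rmd r'.\]
By ultrametricity, the indicator with the smaller threshold can be replaced by $\indi\{Q_{a,b}>r\wedge r'\}$. By (C1), the sum over $l$ of the other one can then be replaced by $\zeta_N(r\vee r')$. In the limit this leaves
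\[\iint\phi_j'(r')\zeta(r\vee r')\indi\{Q_{a,b}>r\wedge r'\}\,\rmd r\,\rmd r'=\int_0^{Q_{a,b}}\Big(\int_r^u\phi_j'\zeta+\phi_j'(r)D(r)\Big)\rmd r=\phi_{j+1}(Q_{a,b}),\]
because $D'=-\zeta$. This proves \eqref{induct}.

The case $n=1$, $j=k$ gives $\tE O\le\tE[T\tanh T]\to0$. By Lemma~\ref{l:transfer}(b), $\log\la e^{\epsilon_NNO}\ra$ has mean $o(\epsilon_NN)$. Its gradient in the underlying standard Gaussian variables has norm at most $K\sqrt N(1+\|M\|)^k$. So its fluctuations are $O(\sqrt N)$ in every $L^q$, while $\epsilon_NN\ge N^{2/3}$. Outside an event of negligible probability it is therefore at most $\eta\epsilon_NN$, and then $\la\indi\{O\ge2\eta\}\ra\le e^{-\eta\epsilon_NN}$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:low}}
As in \citet{ALR}, only cycles matter. The coefficient of $\mathrm{He}_\Gamma$ in $F$ is $\E[\partial_\Gamma F]/\Gamma!$. If $\Gamma$ has $d$ edges, then $\partial_\Gamma F$ is a joint cumulant of $d$ coordinates of $v$, so it is $O(N^{-(p-1)d/2})$. By gauge symmetry the coefficient vanishes unless every vertex has even degree. In particular $F_1=0$, and $\Gamma$ spans at most $pd/2$ vertices. It follows that $\|F_d\|^2\le K_dN^{d(1-p/2)}$, which settles the case $p\ge4$.

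For $p=2$, the multigraphs with fewer than $d$ vertices contribute $O(1/N)$ to $\|F_d\|^2$. The others are disjoint unions of cycles, a double edge being a cycle of length two. Let $\beta$ denote a type, with $\beta_\ell$ cycles of length $\ell$. Let $\sC_\beta$ be the sum of $N^{-d/2}\mathrm{He}_\Gamma$ over all injective labelings of the vertices of a fixed graph of this type. These sums are orthogonal. Counting automorphisms gives $\E\sC_\beta^2\to\prod_\ell(2\ell)^{\beta_\ell}\beta_\ell!$. By permutation symmetry, $F_d$ is within $o(1)$ of their span.

Let $h_\beta=\prod_\ell(2\ell)^{\beta_\ell/2}\mathrm{He}_{\beta_\ell}(X_\ell/\sqrt{2\ell})$. This is a polynomial of degree $d$ in $W$. Its leading part $\prod_\ell(\tr M^\ell)^{\beta_\ell}$ is the sum over all labelings, injective or not. Hence $\E[h_\beta\sC_\beta]=\E\sC_\beta^2$. By the central limit theorem for the $X_\ell$, $\E h_\beta^2$ has the same limit. So $\|h_\beta-\sC_\beta\|\to0$. The case of a single cycle gives $\sL X_d-d\,X_d\to0$.

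Since $\sT_\ell'=\ell\,\sU_{\ell-1}$ and $\sU_{\ell-1}(M)_{11}\to0$ in $L^2$ for $\ell\ge2$, Lemma~\ref{l:spec} gives
\[\nabla F\cdot\nabla X_\ell=\frac{\ell\sqrt\lambda}N\sum_{i\ne j}\la x_ix_j\ra\,\sU_{\ell-1}(M)_{ij}\longrightarrow\ell\sqrt\lambda\,\pi_{\ell-1}=2\ell^2a_\ell\quad\text{in }L^2 .\]
Finally, since $F_1,\dots,F_d$ are bounded in $L^2$,
\[d\,\E[F\sC_\beta]=\E[F\,\sL h_\beta]+o(1)=\sum_\ell2\ell^2a_\ell\,\E\Big[\frac{\partial h_\beta}{\partial X_\ell}\Big]+o(1).\]
This tends to $2d^2a_d$ if $\beta$ is a single cycle and to zero otherwise. Hence $F_d-a_dX_d\to0$.\qed

\section{Overlap gap and chaos}\label{s:chaos}

In this section we prove Proposition~\ref{p:chaos}. We begin with a comparison in the spirit of \citet{GT}.

\begin{lemma}\label{l:compare}
Let $\mathsf P$ be a finite measure on $(\operatorname{supp}P)^N$, and let $s\le1$. Under $\E_t$, let $V^1,V^2$ be standard Gaussian arrays with correlation $t$, and let $\mathsf G^i\propto e^{\sqrt sV^i\cdot v}\mathsf P$ be probability measures. If $|R|\le r$ on a set $\cS$ of pairs, then
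\[\E_t\log\mathsf G^1\otimes\mathsf G^2(\cS)\le\log\E_0\mathsf G^1\otimes\mathsf G^2(\cS)+stN\xi(r)+K .\]
\end{lemma}
\begin{proof}
The expected logarithms of the normalizing constants do not depend on $t$. So the $t$-derivative of the left side is $s\E[v(x)\cdot v(y)-v(x)\cdot v(y')]$, where $(x,y)$ and $(x',y')$ are drawn independently from $\mathsf G^1\otimes\mathsf G^2$ conditioned on $\cS$. Since $\xi\ge0$, this is at most $sN\xi(r)+K$. Apply Jensen's inequality at $t=0$.
\end{proof}

By gauge symmetry and Hoeffding's inequality, $\nu_0(|R|\ge r)\le2e^{-cNr^2}$. Hence
\[\E\log\la\indi\{r\le|R|\le2r\}\ra_t\le N\big(t\xi(2r)-cr^2\big)+K .\]
With \eqref{conc}, this proves \eqref{gap} for $p\ge4$. For every $p$ it also yields $t_0\in(0,1)$ such that
\begin{equation}\label{smallt}
\nu_t(|R|\ge\eta)\le K(\eta)e^{-c(\eta)N}\qquad\text{for all }t\le t_0\text{ and }\eta>0 .
\end{equation}

\subsection{The gap for matrices}
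Let $p=2$ and $\lambda\chi^2<1$. We use the two-replica interpolation of \citet{Talagrand}, with parameters of the kind used for disorder chaos by \citet{WKC13}. By symmetry it suffices to consider positive overlaps. Fix a small $r\in(0,u)$, and let $\cS=\{|R-r|\le r^2\}$ and $m_t=m/(1+t)$. All error terms below are uniform in $t$.

Let $\hat\mu_N$ have distribution function $m_t$ on $[0,r)$ and $\zeta_N$ on $[r,u]$. On a cascade with this overlap law, take two families of fields, each with covariance $\lambda Q$, and with cross-covariance $t\lambda(Q\wedge r)$. Give each of $x$ and $y$ the exponent \eqref{coupled} with $\epsilon=0$. Use these two families, two Brownian motions with correlation $t$, and a common leaf $\gamma$. Restrict $(x,y)$ to $\cS$, which we may assume has positive prior mass. Let $\varphi(\tau)$ be $N^{-1}$ times the expected log-partition function.

We have $\xi(a)-a\xi'(b)=\frac\lambda2(a-b)^2-\vartheta(b)$. In the derivative of $\varphi$, the squares that involve two different replicas have a negative sign. Dropping them gives
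\begin{align*}
\varphi'(\tau)&\le t\Big(\frac\lambda2r^4-\vartheta(r)\Big)+\int\big(\vartheta(q)+t\vartheta(q\wedge r)\big)\rmd\hat\mu_N(q)+\frac KN\\
&=\int\vartheta\,\rmd\mu_N+\int_0^r(\zeta_N-m)\vartheta'+\frac{t\lambda}2r^4+\frac KN .
\end{align*}
Since $\zeta(q)\to m$ as $q\downarrow0$, and $2\E F/N\to2\Phi(0,0)+\int\vartheta\,\rmd\mu$, it follows that
\begin{equation}\label{gt}
\limsup_N\frac1N\E\log\la\indi_\cS\ra_t\le\limsup_N\varphi(0)-2\Phi(0,0)+o(r^2).
\end{equation}

To bound $\varphi(0)$, use $\indi_\cS\le e^{hN(R-r+r^2)}$ with $0\le h\le Kr$. The coordinates then decouple. Put $f(y)=\Phi(r,y)-\Phi(r,0)$. This function is even. Its derivatives of each order are bounded uniformly in $r$, since in the cascade representation they are averaged cumulants of a bounded spin. Above level $r$ the two fields are independent. So the recursion for one pair of spins, carried down to level $r$, gives in the limit $N\to\infty$ at most $2\Phi(r,0)+X+Kh^2$, where
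\[X=f(y_1)+f(y_2)+hf'(y_1)f'(y_2).\]
Indeed, this is its first-order expansion in $h$, and the second derivative is an averaged variance of a bounded variable. Here $y_1,y_2$ are centered Gaussians with variance $\lambda r$ and correlation $t$. Therefore
\begin{align*}
\limsup_N\varphi(0)&\le2\Phi(r,0)+\frac1{m_t}\log\E e^{m_tX}-h(r-r^2)+Kh^2,\\
\Phi(0,0)&\ge\Phi(r,0)+\frac1m\log\E e^{mf(y_1)},
\end{align*}
the second line because $\zeta\ge m$. Since $f(y)=f''(0)y^2/2+O(y^4)$, expanding in cumulants gives
\begin{align*}
\frac1{m_t}\log\E e^{m_tX}&=2\E f(y_1)+m_t(1+t^2)\Var f(y_1)+ht\lambda rf''(0)^2+O(r^3),\\
\frac2m\log\E e^{mf(y_1)}&=2\E f(y_1)+m\Var f(y_1)+O(r^3).
\end{align*}
Note that $m_t(1+t^2)\le m$. As $r\to0$ we have $f''(0)\to\partial_y^2\Phi(0,0)$, which lies in $[0,\chi]$ by Lemma~\ref{l:chi} in Appendix~\ref{a:chi}. So the right side of \eqref{gt} is at most $-hr(1-\lambda\chi^2)+Kh^2+o(r^2)$. Taking $h$ to be a small multiple of $r$ makes this negative for all $0<r\le\delta$, if $\delta$ is small. Cover $[\eta,\delta]$ by finitely many windows and apply \eqref{conc}. This proves \eqref{gap}.

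\subsection{Chaos at scale $1/N$}
Let $\ell(t)=\nu_t(x\lk y)$. We show that
\begin{equation}\label{double}
\ell(t)^2\le K_0\big(\ell(t^2)+e^{-cN}\big)
\end{equation}
for some $K_0\ge1$. A related use of reversibility and Jensen's inequality appears in \citet{HS}.

Given $W$, let $W^1,W^2$ be conditionally independent, each with correlation $t$ to $W$. Their mutual correlation is $t^2$. Let $\bar G=\E[G_{W^1}\mid W]$, and for fixed $x$ let $A_x=\{y:y\lk x\}$. The Cauchy--Schwarz inequality for the matrices $xx^\top$ and $\int_{A_x}yy^\top\rmd\bar G$ gives
\[\delta^4\bar G(A_x)^2\le K\iint_{A_x\times A_x}R(y,y')^2\,\rmd\bar G^{\otimes2}\le K\eta^2\bar G(A_x)^2+K\bar G^{\otimes2}(|R|>\eta).\]
Fix $\eta$ with $K\eta^2\le\delta^4/2$. Average over $x$ drawn from $G_W$ and over $W$. Jensen's inequality gives $\ell(t)^2\le K\nu_{t^2}(|R|>\eta)$. The gap \eqref{gap} lets us raise $\eta$ back to $\delta$, which proves \eqref{double}.

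Thus $\hat\ell(t)=(\ell(t)\vee e^{-cN})/(2K_0)$ satisfies $\hat\ell(t)^2\le\hat\ell(t^2)$. For $t<1$, let $j\ge0$ be the least integer with $t^{2^j}\le t_0$, so that $2^j\le K/(1-t)$. By \eqref{smallt}, $\hat\ell(t)\le(Ke^{-cN})^{2^{-j}}$. This proves \eqref{chaos}.

\subsection{Small overlaps}
By \eqref{gap} and \eqref{chaos}, the bound \eqref{fine} follows if we show that, for some fixed $\eta>0$,
\begin{equation}\label{selfbound}
N\nu_t(R^2)\le K+KN\nu_t(|R|>\eta).
\end{equation}
Let $C_0=\la xx^\top\ra$, so that $\|C_0\|_t^2=N^2\nu_t(R^2)$. For $i\ne j$, the entry $(C_0)_{ij}$ is odd under the gauge transformation at $i$, so \eqref{poinc} applies with $J=\{i\}$. This way of combining gauge symmetry with Hermite expansions follows \citet{ChatterjeeEA}. Since $|\sum_{I\ni i}v_I(x)v_I(y)|\le K|R|^{p-1}+K/N$, summing over $i,j$ and using H\"older's inequality gives $N^2\nu_t(R^2)\le KN+KN^2\nu_t(|R|^p)$. This proves \eqref{selfbound} for $p\ge4$.

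For $p=2$ we iterate this step. If $\Theta$ is a function of $x^{a_0},\dots,x^{a_k}$, then $\sum_{a_0,\dots,a_k\le n}\la\Theta\ra$ is a polynomial in $n$. Let $[\Theta]$ be its linear coefficient. For example, $[\Theta(x^a,x^b)]=\la\Theta(x^1,x^1)-\Theta(x^1,x^2)\ra$. Adding an index to a term with $r$ distinct replicas amounts to summing over these replicas and subtracting $r$ times a fresh one. So the operation $\sum'$ of \eqref{deriv} just adds an index inside $[\,\cdot\,]$. Define
\[C_k=\big[R_{a_0,a_1}\cdots R_{a_{k-1},a_k}\,x^{a_0}(x^{a_k})^\top\big],\qquad B_k=\big[\Pi_k^{a,b}\,x^a(x^b)^\top\big].\]
Fix a large $k_0$. Below, $\mathcal E$ denotes any quantity bounded, for every $\eta>0$, by
\[K(k_0)N^2\big(\eta\,\nu_t(R^2)+\nu_t(|R|>\eta)\big)+K(k_0,\eta)N .\]
For instance, $N^2\nu_t(|R|^3)$ is of this form.

\paragraph{Step 1: $\|C_k\|_t^2\le\lambda\|C_{k+1}\|_t^2+\mathcal E$ for $k<k_0$.}
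Let $C^i$ be obtained from $C_{k+1}$ by replacing $R_{a_0,a_1}$ with $x_i^{a_0}x_i^{a_1}$. Then $C_{k+1}=\frac1N\sum_iC^i$, and $\partial_{il}(C_k)_{ij}=\sqrt{\lambda/N}\,C^i_{lj}$. Applying \eqref{poinc} to the off-diagonal entries of $C_k$ gives
\[\|C_k\|_t^2\le KN+\frac\lambda N\sum_i\|C^i\|_t^2=KN+\lambda\|C_{k+1}\|_t^2+\frac\lambda{2N^2}\sum_{i,i'}\|C^i-C^{i'}\|_t^2 .\]
For $l,j\notin\{i,i'\}$, the $(l,j)$ entry of $C^i-C^{i'}$ changes sign when the vertices $i$ and $i'$ are exchanged. So \eqref{poinc} applies to it with $J=\{i,i'\}$. The sums over $l$, over $j$ and over the free endpoint of the differentiated edge each produce an overlap between the two systems. The remaining entries contribute at most $KN$. By H\"older's inequality, $\|C^i-C^{i'}\|_t^2\le KN+KN^2\nu_t(|R|^3)$.

\paragraph{Step 2: $\lambda^k\|C_{k+1}\|_t^2\le\|B_k\|_t^2+\mathcal E$ for $k<k_0$.}
Each term of $(B_k,C_{k+1})_t$ contains $N^2$ times two overlaps between the two systems. Write $W^2=tW^1+\sqrt{1-t^2}\,W'$, and apply \eqref{ibp} to $W^1$, $k$ times in succession. The substitutions \eqref{rule} turn $B_k$ into $\lambda^{k/2}C_{k+1}$. A derivative that falls on the Gibbs densities of the second system produces a third overlap $R(x^a,y^l)$, so it contributes $\mathcal E$. The errors $\mathsf e$ also contribute $\mathcal E$. Hence $(B_k,\lambda^{k/2}C_{k+1})_t=\lambda^k\|C_{k+1}\|_t^2+\mathcal E$. The claim follows from $\|B_k-\lambda^{k/2}C_{k+1}\|_t^2\ge0$.

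\paragraph{Step 3: $\sum_{k<k_0}\|B_k\|_t^2\le K_1N^2\nu_t(R^2)+\mathcal E$, with $K_1$ independent of $k_0$.}
We have $\pi_k\le u(k+1)(\sqrt\lambda\chi)^k$ and $\sqrt\lambda\chi<1$. So $\varrho=\sum_k\pi_k\sU_k$ is bounded on $[-2,2]$. The $\sU_k$ are orthonormal for the semicircle law $\mathrm{sc}$. By Lemma~\ref{l:spec}, outside an event of negligible probability the following holds for all $g=\sum_{k<k_0}b_k\sU_k$ with $\sum b_k^2=1$, and all $x'$:
\[\Big(\frac1N(x^1)^\top g(M)x'\Big)^2\le\frac KN(x^1)^\top g(M)^2x^1\le K\Big(\int g^2\varrho\,\rmd\mathrm{sc}+1\Big)\le K(\|\varrho\|_\infty+1).\]
By duality, $\sum_{k<k_0}\Pi_k(x^1,x')^2$ obeys the same bound. This holds in both systems. The claim follows by the Cauchy--Schwarz inequality in $k$.

\medskip
Steps 1 and 2 give $N^2\nu_t(R^2)\le\lambda\|B_k\|_t^2+\mathcal E$ for every $k<k_0$. Averaging over $k$ and using Step 3, we get $N^2\nu_t(R^2)\le(\lambda K_1/k_0)N^2\nu_t(R^2)+\mathcal E$. Choose $k_0\ge2\lambda K_1$ and then $\eta$ small. This proves \eqref{selfbound}, and with it Proposition~\ref{p:chaos}.

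\section{Clusters and their weights}\label{s:clusters}

In this section we assume \eqref{hyp} and prove Proposition~\ref{p:pd}.

\subsection{Linkage is transitive}
An overlap gap does not by itself produce clusters: in a product of two independent glassy systems, linkage is not transitive. The proof below excludes such behavior by shifting the disorder in a direction that mixes two configurations.

\begin{proposition}\label{p:trans}
We have $\E\la\indi\{x^1\lk x^2,\ x^2\lk x^3,\ x^1\nlk x^3\}\ra\le Ke^{-cN}$.
\end{proposition}

Fix a small $s>0$ and let $t=1-s$. With $W,V^1,V^2$ independent, let $W^i=\sqrt t\,W+\sqrt s\,V^i$, $G=G_W$ and $G^i=G_{W^i}$. Let $\cC(x,z)$ be the set of $y$ linked to both $x$ and $z$. Let $c_0$ be half the constant $c$ in \eqref{chaos}.

\begin{lemma}\label{l:shift}
For every $A$ there is $s_0>0$ such that the following holds for $s\le s_0$ and $N$ large. If $x$ is drawn from $G^1$ and $z$ from $G^2$, then
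\[\P\big(G^1(\cC(x,z))\ge e^{-AsN}\big)\le e^{-c_0sN/3}.\]
\end{lemma}
\begin{proof}
Let $h=\lambda^{-1}\frac{\rmd}{\rmd\theta}v(x+\theta z)|_{\theta=0}$. Then $|h|^2\le KN$ and $h\cdot v(y)=NR(x,y)^{p-1}R(z,y)+O(1)$. Put $T=W\cdot h/N$ and
\[\Delta=\frac1N\Big(|h\cdot v(x)|+|h\cdot v(z)|+|h\cdot\nabla F(W^1)|+|h\cdot\nabla F(W^2)|\Big)\le K .\]
Each of the four terms is controlled by an overlap between a sample of $G^1$ and a sample of $G^2$. Let $\eta>0$. By \eqref{gap} and \eqref{chaos}, for $s\le s_0(\eta)$ and $N$ large,
\begin{equation}\label{bad}
\P(\Delta>\eta)\le e^{-c_0sN}.
\end{equation}
For even $k$, integration by parts in $W$ gives $\E T^k\le\frac{Kk}N\E T^{k-2}+\E[|T|^{k-1}\Delta]$. Hence $\|T\|_{L^k}\le\sqrt{Kk/N}+\|\Delta\|_{L^k}$. Take the largest even $k\le c_0sN/\log(1/\eta)$. For small $s$ the right side is at most $K\eta$, so
\begin{equation}\label{energy}
\P(|T|>K\sqrt\eta)\le\eta^{-1}e^{-c_0sN/2}.
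\end{equation}

Consider the map that adds $\theta h/\sqrt t$ to $W$ and fixes $V^1,V^2,x,z$. It adds $\theta h$ to $W^1$ and $W^2$. It preserves the product of Lebesgue measure and the priors, with respect to which $(W,V^1,V^2,x,z)$ has a density. Let $\mathcal A$ be the event that $G^1(\cC(x,z))\ge e^{-AsN}$, $\Delta\le\eta$ and $|T|\le K\sqrt\eta$. Let $\theta_0$ be $2As/\delta^p$, rounded up to a multiple of $1/N$.

On $\cC(x,z)$ we have $|h\cdot v(y)|\ge N\delta^p-K$. So on $\mathcal A$, for one of the two signs,
\[F(W^1\pm\theta_0h)-F(W^1)\ge\theta_0(N\delta^p-K)-AsN-\log2\ge\theta_0N\delta^p/3 .\]
By convexity, the shift by $\pm\theta_0$ leads to a point where $\Delta\ge\delta^p/3$. Assume $\eta<\delta^p/3$. Move in that direction in steps of $1/N$, and stop at the first point where $\Delta>\eta$.

Along the way the Gaussian log-density changes by at most $K(\sqrt\eta+\theta_0)\theta_0N$. The log-density of $(x,z)$ has $\theta$-derivative at most $N\Delta$ in absolute value. Each $h\cdot\nabla F(W^i+\theta h)$ is monotone in $\theta$, so $\Delta\le4\eta$ before the last step. The last step costs at most $K$. Summing over the possible stopping points and using \eqref{bad},
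\[\P(\mathcal A)\le KN\exp\big(K(\sqrt\eta+\theta_0)\theta_0N-c_0sN\big).\]
Choose $\eta$ small in terms of $A$, and then $s_0$ small. The right side is then at most $e^{-c_0sN/2}$. Adding \eqref{bad} and \eqref{energy} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:trans}]
We first compare $G$ with $G^1$. Let $U=(W^1-W)\cdot v$. Then $\int(\rmd G^1/\rmd G)^2\rmd G\le\la e^{2U}\ra\la e^{-2U}\ra$. With probability at least $1-e^{-N}$ we have $\sup_x|W\cdot v(x)|\le KN$, and then the expectation of this product over $V^1$ is at most $e^{KsN}$. The pair $(W,W^1)$ is exchangeable. By the Markov and Cauchy--Schwarz inequalities, there is $K_2$ independent of $s$ such that, with probability at least $1-4e^{-sN}$,
\begin{equation}\label{stab}
G^1(E)^2\le e^{K_2sN}G(E)\quad\text{and}\quad G(E)^2\le e^{K_2sN}G^1(E)\qquad\text{for all sets }E.
\end{equation}
Fix $s$ so that Lemma~\ref{l:shift} holds with $A=3K_2+4$. For $\eta>0$ define the set
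\[\cS=\big\{(x,z):\ |R(x,z)|\le\eta,\ \ G(\cC(x,z))\ge e^{-(K_2+2)sN}\big\},\]
which depends only on $W$. By \eqref{stab} and Lemma~\ref{l:shift}, $\E G^1\otimes G^2(\cS)\le e^{-5c_1N}$ for large $N$, where $c_1>0$ does not depend on $\eta$. Choose $\eta$ with $\xi(\eta)\le c_1$. Apply Lemma~\ref{l:compare} conditionally on $W$, with correlation one. For $W$ outside a set of probability $e^{-c_1N}$, we obtain
\[\E[\log G^1\otimes G^1(\cS)\mid W]\le-2c_1N .\]
By Gaussian concentration in $V^1$, $\E G^1\otimes G^1(\cS)\le Ke^{-cN}$. Finally, on the event \eqref{stab},
\[(G^1)^{\otimes3}(x\lk y\lk z,\ x\nlk z)\le(G^1)^{\otimes2}(\eta<|R|\le\delta)+(G^1)^{\otimes2}(\cS)+e^{-sN}.\]
Take expectations and use \eqref{gap}.
\end{proof}

\subsection{Representatives}
We return to the setting of Lemma~\ref{l:transfer}. Draw $J=\lceil e^{\sqrt{s_N}N}\rceil$ independent samples from $G^\circ$. Let $\omega(x)$ be the first one that is linked to $x$, and set $\omega(x)=0$ if there is none. For fixed $\eta>0$, consider the following property of a pair:
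\begin{equation}\label{labels}
x\lk y\ \Longrightarrow\ \omega(x)=\omega(y)\ne0,\qquad\qquad x\nlk y\ \Longrightarrow\ |R(y,\omega(x))|\le\eta .
\end{equation}
Under $\E(G^\circ)^{\otimes2}$, the event $\{x\lk y,\ \omega(x)=0\}$ has probability at most $\max_{0\le a\le1}a(1-a)^J\le1/J$. Any other failure of \eqref{labels} requires a non-transitive triple, or an overlap in the gap, involving one of the $J$ samples. This has probability at most $JKe^{-c(\eta)N}$. By Lemma~\ref{l:transfer}(c), \eqref{labels} holds with probability tending to one under $\E\la\cdot\ra$, and also under $\tE$ for any observable.

In the same way, the gap \eqref{gap} persists under $\tE$. By Lemma~\ref{l:transfer}(a), it follows that $\mu((0,\delta))=0$, and that the events $\{x^1\lk x^2\}$ and $\{Q_{1,2}>\delta/2\}$ agree asymptotically. So by (C2), for any bounded function $f$ of $x^1$, the Brownian path and the samples,
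\begin{equation}\label{mark}
\tE[f\,\indi\{x^1\lk x^2\}]=(1-m)\tE f+o(1).
\end{equation}
Take $f=O=\indi\{\omega(x)=0\}$. The left side tends to zero by \eqref{labels}, and $m<1$. So Lemma~\ref{l:transfer}(b) gives
\begin{equation}\label{dust}
\E\la\indi\{\omega(x)=0\}\ra\to0 .
\end{equation}

\subsection{Proof of Proposition~\ref{p:pd}}
The increment $V=W(1-s_N)-W(1-2s_N)$ is independent of the map $\omega$. Define
\[b(x)=\frac{V\cdot v(\omega(x))}{s_NN},\qquad\kappa(x)=\xi\big(R(x,\omega(x))\big),\qquad T=b-m\kappa .\]
Subscripts on these functions indicate the replica. Let $f$ be a bounded function of $n$ replicas and of the disorder, with $\E\sup_x|\nabla_Vf|=o(\sqrt N)$. Integration by parts in $V$, together with \eqref{labels}, gives
\begin{equation}\label{gg}
\E\la b_1f\ra=\E\Big\la f\,{\sum_l}'\kappa_l\,\indi\{x^l\lk x^1\}\Big\ra+o(1),
\end{equation}
where the indicator is read as $1$ for $l=1$. The same identity holds under $\tE$ for the observable $O=\tanh^2T$. Indeed $|\nabla_VT|\le K/(s_N\sqrt N)$, so the derivative of $\epsilon_NNO$ contributes $O(\epsilon_N/s_N)=o(1)$.

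Apply it under $\tE$ with $n=1$ and $f=\tanh T_1$:
\[\tE[b_1\tanh T_1]=\tE[\kappa_1\tanh T_1\,\indi\{x^1\nlk x^2\}]+\tE[(\kappa_1-\kappa_2)\tanh T_1\,\indi\{x^1\lk x^2\}]+o(1).\]
By \eqref{mark}, the first term is $m\tE[\kappa_1\tanh T_1]+o(1)$. By symmetry, the second equals
\[\tfrac12\tE[(\kappa_1-\kappa_2)(\tanh T_1-\tanh T_2)\,\indi\{x^1\lk x^2\}].\]
This is at most $o(1)$, because linked replicas satisfying \eqref{labels} have $T_1-T_2=-m(\kappa_1-\kappa_2)$. Hence $\tE O\le\tE[T\tanh T]\le o(1)$. By Lemma~\ref{l:transfer}(b), $T\to0$ in probability in the original model. One more integration by parts gives $\E\la b^2\ra\le K+K\E\la|b|\ra$, so $b$ is bounded in $L^2$. Therefore
\begin{equation}\label{bm}
\E\la|b-m\kappa|\ra\to0 .
\end{equation}

Suppose that $m=0$. Then \eqref{gg} with $f=1$ gives $\E\la\kappa_1\indi\{x^1\nlk x^2\}\ra\to0$. Since $\kappa\ge\xi(\delta)$ whenever $\omega\ne0$, \eqref{dust} yields $\nu_1(x\nlk y)\to0$. For nonnegative $f$ we have $|\frac{\rmd}{\rmd t}\nu_t(f)|\le KN\nu_t(f)$. By Gr\"onwall's lemma, $\nu_{1-A/N}(x\lk y)\to1$ for every fixed $A$. This contradicts \eqref{chaos}. So $m>0$.

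By \eqref{bm} and \eqref{labels}, linked replicas now have asymptotically equal values of $\kappa$. Let $f$ be a function of the links among $n$ replicas, and let $g$ be bounded and slow. Apply \eqref{gg} to $gf\,\indi\{\omega(x^1)\ne0\}/\kappa_1$, and use \eqref{dust} and \eqref{bm}. We obtain
\[\E\big[g\la f\,\indi\{x^{n+1}\lk x^1\}\ra\big]=\E\Big[g\Big\la f\,\frac{n_1-m}n\Big\ra\Big]+o(1),\qquad n_1=1+\#\{2\le l\le n:x^l\lk x^1\}.\]
By Proposition~\ref{p:trans}, the links define a partition of the replicas with probability tending to one. The last display, which holds with any replica in place of $x^1$, says that a new replica joins a block of size $n_1$ with probability $(n_1-m)/n$. This is the Chinese restaurant rule for sampling from $\mathrm{PD}(m,0)$ \citep[Section 3.2]{Pitman}. Induction on $n$ completes the proof.\qed

\section{Conclusion}
For bounded symmetric priors and $\lambda>\lambda_c$, we have determined exactly when the log-LR has order-one fluctuations under the null, and we have found its limit law in all those cases. The criterion is $\lambda\chi^2<1$, which can hold on both sides of the spectral threshold. Under it, polynomials of degree $o(N)$ see only a Gaussian spectral statistic, and the passage through $\lambda_c$ adds an independent log-stable term.

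Several questions are not settled here. The centering $\E\log L$ is identified only to leading order. When $\lambda\chi^2\ge1$, we do not find the scale of the fluctuations. Our arguments use the symmetry of the prior and the evenness of $p$, and we make no claim without them.

\appendix
\section{Proof of Proposition~\ref{p:range}}\label{a:range}
(i) For $\lambda\le1$ this is Lemma~\ref{l:basic}. Write $\cP^*_\lambda$ for $\cP^*(0)$. For $1\le\lambda\le2$, Lipschitz continuity in $\zeta$ gives $|\cP^*_\lambda|=|\cP(\mu,0)-\cP(\delta_0,0)|\le K\int q\,\rmd\mu$. Also $\partial_\lambda\E F=-\frac1{2\lambda}\E|\la v\ra|^2\le0$, so $|\cP^*_\lambda|\ge|\cP^*_1|>0$. Hence $\chi\le1-|\cP^*_1|/K$ on $[1,2]$, and the claim follows.

(ii) There are at most $e^{\mathsf hN}$ configurations with at most $2\rho N$ nonzero coordinates, where $\mathsf h=\mathsf h(\rho)\to0$ as $\rho\to0$. We may take $\mathsf h>-\log(1-\rho)$. By a union bound, with high probability they all satisfy $W\cdot v(x)\le2\sqrt{\mathsf hN}\,|v(x)|$. By \eqref{self} and $u\le1$, a replica is one of them with high probability. Since $L\ge(1-\rho)^N$, it also satisfies $H(x)\ge-\mathsf hN$ with high probability. As $|v(x)|^2/N\to a:=\lambda u^2/2$, we get $2\sqrt{\mathsf ha}-a/2\ge-\mathsf h$. Thus $\lambda\chi^2\le2a\le40\,\mathsf h$, whatever the value of $\lambda$.\qed

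\section{A bound on the curvature of $\Phi$}\label{a:chi}
The following consequence of optimality is familiar for Ising spins \citep[see][]{AC}.

\begin{lemma}\label{l:chi}
For $p=2$, we have $0\le\partial_y^2\Phi(0,0)\le\chi$.
\end{lemma}
\begin{proof}
Consider a single spin coupled to the cascade of $\mu_N$, as in \eqref{coupled} with $\tau=\epsilon=0$. Write $\E'$ for the average over its disorder and replicas. Then $\partial_y^2\Phi(0,0)=\lim_N\E'[(x^1)^2-x^1x^2]\ge0$.

The function $h\mapsto\cP(\mu_N,h)$ lies above $\cP^*$, agrees with it at zero up to $o(1)$, and has a uniformly bounded second derivative. So its derivative at zero, which is $\E'(x^1)^2$, tends to $u$.

Next, fix $\eta>0$ and push $\mu_N$ forward by $q\mapsto q-\theta(q\wedge\eta)$, for $0\le\theta<1$. By Gaussian integration by parts, the resulting value of $\cP(\cdot,0)$ has a uniformly bounded second derivative in $\theta$. Its first derivative at zero is $\frac\lambda2\E'[(Q_{1,2}\wedge\eta)(x^1x^2-Q_{1,2})]$. Since $\mu_N$ is a minimizing sequence, this is at least $-o(1)$. By (C2), $\E'[x^1x^2\mid Q_{1,2}]\ge0$. Therefore
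\[\eta\,\E'[x^1x^2]\ge\E'[(Q_{1,2}\wedge\eta)Q_{1,2}]-o(1)\ge\eta\Big(\int q\,\rmd\mu-\eta\Big)-o(1).\]
Divide by $\eta$, let $N\to\infty$, and then let $\eta\to0$.
\end{proof}

\end{document}
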